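# Langevin Autoencoders Cool Themselves into Deterministic Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

The Langevin autoencoder (LAE) samples latent variables by running Langevin dynamics on the last layer of an encoder, while the feature extractor below it is trained by gradient descent. The sampler is known to be valid when the features are held fixed. This paper asks what it samples when they are trained, and answers for the continuous-time form of the algorithm. When the feature extractor ends in a trained linear layer, the sampler cools to zero temperature, although its noise level is never reduced. For a fixed decoder with regular, possibly multimodal posteriors, the latent codes converge almost surely to those of a deterministic autoencoder. With feature width $d$ and latent dimension $k$, where $d\ge 2k+2$, their mean squared fluctuation at time $t$ is $t^{-(d-1)/(d-k-1)+o(1)}$. The exponent does not depend on the data, the decoder, or the number of Langevin steps per update. A simpler identity rules out correct sampling for ReLU features as well. Finally, when a linear Gaussian decoder is trained jointly, either the decoder tends to zero or the log-likelihood tends to $-\infty$.

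## 1 Introduction

Maximum likelihood learning of a deep latent variable model requires expectations under one posterior for each observation. Taniguchi et al. (2022) proposed to obtain all of them from a single Markov chain. Their *amortized Langevin dynamics* (ALD) writes the latent code as $z=\Phi g(x)$ and applies Langevin dynamics to the matrix $\Phi$. They proved that if the feature vectors of a fixed batch are fixed and linearly independent, then the stationary law of the codes is the product of the true posteriors.

Their learning algorithm, the *Langevin autoencoder*, does not keep the features fixed. After every $T$ Langevin steps, it updates $g$ and the decoder by a noiseless gradient step on the same potential. Without the Langevin steps this would be an ordinary autoencoder, whose codes are maximum a posteriori (MAP) estimates. The Langevin steps are meant to turn these point estimates into posterior samples. It is therefore natural to ask whether the codes are still samples once the features are learned. One might expect a bias that is small when $T$ is large.

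This paper shows that the bias is not small for any $T$. The cause is visible in the validity proof of ALD. The part of $\Phi$ orthogonal to the features performs a free Brownian motion, which is harmless as long as the features are fixed. Once they are trained, this growing part multiplies their gradient. The noiseless update then becomes stronger and stronger, and eventually overwhelms the noise.

We first prove an exact identity that bounds the temperature accumulated over a whole training run. It applies to ReLU feature extractors of any depth. Our main result then determines the almost sure rate of cooling when the last layer of the feature extractor is linear. It requires no convexity, no separation of time scales and no large-width limit. Finally, we show that the LAE fails to maximize the likelihood even for probabilistic PCA.

## 2 Preliminaries

### 2.1 Problem Definition

Let $x_1,\dots,x_N$ be the training set, and let $U(x,z;\theta)=-\log p(x,z;\theta)$ with $z\in\mathbb R^k$. The codes are $z_i=\Phi g(x_i;\psi)$, where $\Phi\in\mathbb R^{k\times d}$. The expected potential of a minibatch of size $n$ is

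$$V=\frac nN\sum_{i=1}^N U(x_i,z_i;\theta).$$

Algorithm 2 of Taniguchi et al. (2022) alternates $T$ Langevin steps on $\Phi$ with one gradient step on $(\psi,\theta)$, all of size $\eta$. We study its formal limit as $\eta\to0$, which we call the *LAE diffusion*:

$$d\Phi=-\nabla_\Phi V\,dt+\sqrt2\,dB,\qquad d\psi=-\gamma\nabla_\psi V\,dt,\qquad d\theta=-\gamma\nabla_\theta V\,dt. \tag{1}$$

Here $B$ is a matrix Brownian motion and $\gamma=1/T$. We allow any $\gamma>0$, and we allow parts of $(\psi,\theta)$ to be frozen. The validity theorem for ALD concerns the case $\gamma=0$, $N=n$.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The notation $X_t\le t^{\beta+o(1)}$ means that for every $\varepsilon>0$ we have $X_t\le t^{\beta+\varepsilon}$ after some random time. Lower bounds and equalities are read in the same way.

### 2.2 Temperature

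We measure the spread of the codes by the *configurational temperature*

$$\Theta=\frac1{Nk}\sum_{i=1}^N\langle z_i,\nabla_zU(x_i,z_i;\theta)\rangle ,$$

a standard diagnostic for Langevin samplers (see, e.g., Wenzel et al., 2020). If each $z_i$ has density proportional to $e^{-U(x_i,z;\theta)/\vartheta}$ and the summands are integrable, integration by parts gives $\mathbb E\,\Theta=\vartheta$. A correct sampler thus has mean temperature $1$, whereas MAP codes have temperature $0$.

## 3 Results

### 3.1 Temperature Budget

Most feature extractors are positively homogeneous of degree one in some block $\Psi$ of their parameters. Examples of such blocks are the weights and biases of a final linear or ReLU layer, and the gains and biases of a final normalization layer followed by a ReLU.

**Proposition 1.** *Suppose that $g$ is positively homogeneous of degree one in a trained block $\Psi$. Then every solution of (1) satisfies*

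$$\int_0^t\Theta\,dt=\frac{|\Psi_0|^2-|\Psi_t|^2}{2\gamma nk}\le\frac{|\Psi_0|^2}{2\gamma nk}. \tag{2}$$

*Suppose also that the prior is standard Gaussian, and that $z$ and a trained matrix $W$ enter the likelihood only through $Wz$. Then*

$$\frac{d}{dt}\left(|W|^2-|\Psi|^2\right)=\frac{2\gamma n}{N}\sum_{i=1}^N|z_i|^2. \tag{3}$$

*Proof.* Euler's identity gives $\langle\Psi,\nabla_\Psi V\rangle=nk\Theta$, whatever value is assigned to the derivative of the ReLU at zero. Hence $\frac d{dt}|\Psi|^2=-2\gamma nk\Theta$. In the same way, $\langle W,\nabla_WV\rangle=nk\Theta-\frac nN\sum_i|z_i|^2$. ∎

For a correct sampler, the left side of (2) would grow like $t$. More precisely, suppose that the decoder is fixed and that $\Theta$ is a continuous function of the codes that is bounded below. By the portmanteau theorem, every weak limit point of the time-averaged law of the codes has mean temperature at most $0$. It is therefore not the posterior.

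### 3.2 The Cooling Law

Proposition 1 does not say what the codes do instead, because $\Theta$ can be negative. To answer this, we let the feature extractor end in a trained linear layer:

$$g(x)=\Psi h(x),\qquad \Psi\in\mathbb R^{d\times m}.$$

The map $h$ may be a deep nonlinear network. Let $\omega$ collect the trained parameters of $h$ and of the decoder, if there are any. With $Y=\Phi\Psi$ we have $z_i=Yh(x_i)$, so that

$$V=F(Y,\omega).$$

The function $F$ is the objective of the deterministic autoencoder regularized by the latent prior. We assume that it is smooth, and we set

$$\alpha=\min\left\{1,\ \frac{k}{d-k-1}\right\}.$$

**Theorem 2.** *Assume the following two conditions.*

1. *There are a compact set $\Omega\ni\omega_0$ and constants $a,b,L>0$ such that, on $\mathbb R^{k\times m}\times\Omega$, the function $F$ is bounded below and*
$$\nabla_Y^2F\preceq LI,\qquad \langle Y,\nabla_YF\rangle\ge a|Y|^2-b .$$
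2. *We have $d\ge k+2$, the matrix $\Phi_0$ has rank $k$, and some column of $\Psi_0$ lies outside the row space of $\Phi_0$.*

*Then the following statements hold almost surely on the event that $\omega_t$ never leaves $\Omega$. When there is no $\omega$, they hold almost surely.*

**(a)** *Every eigenvalue of $\Phi_t\Phi_t^\top$ is $t^{1+o(1)}$. Moreover $|\Psi_t|^2\le t^{-\alpha+o(1)}$, with equality if $d\ge2k+2$ or $\liminf|Y_t|>0$. In particular,*
$$\int_0^\infty\Theta\,dt=\frac{|\Psi_0|^2}{2\gamma nk}.$$

**(b)** *We have $\displaystyle\int_t^\infty|\nabla_YF|^2\,dt\le t^{-\alpha+o(1)}$.*

**(c)** *Suppose that there is no $\omega$ and that all critical points of $F$ are nondegenerate. Then $Y_t$ converges to a critical point $Y_*$, and $|Y_t-Y_*|^2\le t^{-1-\alpha+o(1)}$. If $d\ge2k+2$ or $Y_*\ne0$, the exponent is exact:*
$$\frac1t\int_t^{2t}|Y-Y_*|^2\,dt=t^{-1-\alpha+o(1)}.$$

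**(d)** *If $d\ge m+k+2$ and the matrix $[\Phi_0^\top,\Psi_0]$ has full column rank, then $\Psi_t$ has rank $m$ for all $t$.*

The proof is given in Appendix A.

The requirements on $\Phi_0$ and $\Psi_0$ hold for almost every initialization. Condition 1 holds, for example, when the prior is standard Gaussian, the vectors $h(x_i)$ span $\mathbb R^m$ for each $\omega\in\Omega$, and the decoder is a linear map or a tanh network with Gaussian output noise. The posteriors may then be multimodal.

The main difficulty is that (1) has two temperatures, so no Gibbs measure is available, and its drift becomes arbitrarily stiff as $\Phi$ grows. We avoid the drift by working with the matrix $\Phi^\top\Phi-\Psi\Psi^\top/\gamma$, from whose equation the potential cancels. The Powers–Størmer inequality shows that the dynamics of its eigenvalues close up to an error of order $|Y|$. This gives the global control needed to reach the asymptotic regime from an arbitrary start.

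### 3.3 Remarks

**Remark 1: The rank condition of ALD does not prevent cooling.**

Take $N=n=m$, fix the decoder, and let the $h(x_i)$ be fixed and linearly independent. Under the hypothesis of (d), the features satisfy the rank condition of Taniguchi et al. (2022) at every instant. Freezing them at any time would give a valid sampler. Nevertheless, under the hypothesis of (c), each code converges to a critical point of its own posterior density. For strongly log-concave posteriors this point is the MAP estimate.

**Remark 2: More Langevin steps only delay cooling.**

The exponent $\alpha$ does not depend on $T$. The budget in (2) is proportional to $T$, but so is the Langevin time spent on each decoder update. Letting $T$ grow during training does not help either. For a variable rate $\gamma_t\ge0$, the same proof gives $\int_0^t\gamma\Theta\,dt\le|\Psi_0|^2/(2nk)$. The $\gamma$-weighted mean temperature is therefore asymptotically at most zero whenever $\int_0^\infty\gamma\,dt=\infty$.

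**Remark 3: The budget has an exact discrete counterpart.**

One outer iteration of the original algorithm, with minibatches, Metropolis–Hastings steps and a plain gradient update, satisfies

$$|\Psi'|^2=|\Psi|^2-2\eta nk\hat\Theta+|\Psi'-\Psi|^2 .$$

Here $\hat\Theta$ is the temperature averaged over the minibatch and the $T$ inner steps. Any temperature that persists in the discrete algorithm must be supplied by the last term, which is the discretization error of the optimizer.

### 3.4 Training the Decoder

By (3), if the first decoder matrix $W$ stays bounded, then $\int_0^\infty\sum_i|z_i|^2dt<\infty$. Thus either the decoder is unbounded or the codes collapse in time average. For a linear decoder we obtain a sharper statement.

**Theorem 3.** *Let $p(z)=\mathcal N(0,I)$ and $p(x\mid z)=\mathcal N(Wz,\sigma^2I)$, where $W$ is trained and $\sigma$ is fixed. Let $g(x)=\Psi x$. Assume that $\Sigma=\frac1N\sum_ix_ix_i^\top$ is positive definite and that Condition 2 holds. Then, almost surely, either*

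$$|W_t|\to\infty\quad\text{and}\quad\frac1N\sum_{i=1}^N\log p(x_i;W_t)\to-\infty,$$

*or $W_t\to0$. If $|W_0|>|\Psi_0|$, the first alternative holds almost surely.*

The proof is given in Appendix B.

## 4 Related Works

**Langevin methods for latent variable models** usually move the latent variables directly, and use an encoder at most for initialization (Hoffman, 2017; Zahid et al., 2023). In that setting, sampling can be combined with parameter updates in a principled way (De Bortoli et al., 2021; Kuntz et al., 2023). The LAE differs because its trained parameters also move the samples. Aliahmadi et al. (2026) sample the whole encoder at a single temperature, so the mechanism studied here is absent from their method. We know of no earlier analysis of the LAE with trained features.

**Conservation laws** of gradient flow are the starting point of our proofs. The invariance of $\Phi^\top\Phi-\Psi\Psi^\top$ and of differences of layer norms is found in Arora et al. (2018) and Du et al. (2018). Proposition 1 is a direct use of the same idea. Kunin et al. (2021) and Ziyin et al. (2024) study how stochastic training breaks such laws. Pashakhanloo and Zavatone-Veth (2026) find a drift toward large decoders in ordinary autoencoders.

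The work closest to ours in technique is that of Varre et al. (2024). They derive determinant and eigenvalue equations for two-layer linear networks under label noise and square loss. Closest in mechanism is the work of Zhang et al. (2026), who show that oscillations of the second layer shrink the first layer under label noise. Theorem 2 concerns a different, additive noise. It covers nonconvex potentials and gives almost sure limits with matching upper and lower exponents. Our spectral calculation is modeled on that for Wishart processes (Bru, 1991).

**Unregularized Langevin dynamics** on overparameterized networks is studied by Portilheiro et al. (2026), with equal noise on all layers. They compute limits of regularized Gibbs measures, including a collapse of ReLU networks to the zero function. They prove convergence of the dynamics for diagonal networks with convex losses, where the output retains the nominal temperature. Our dynamics has no such Gibbs description, and its output loses its temperature while still fitting the data. Assigning different temperatures to different layers was proposed as a training method by Leimkuhler et al. (2019).

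## 5 Toy Example

A single scalar code illustrates the mechanism. Let $k=m=n=N=1$, $h=1$ and $U=(z-z_*)^2/2$, so that the posterior variance is $1$. Then (1) gives

$$dz=-\left(|\Psi|^2+\gamma|\Phi|^2\right)(z-z_*)\,dt+\sqrt2\,|\Psi|\,d\tilde B$$

for a scalar Brownian motion $\tilde B$. If the coefficients were frozen, the stationary variance would be

$$\frac{|\Psi|^2}{|\Psi|^2+\gamma|\Phi|^2}.$$

This equals $1$ when $\gamma=0$. For $\gamma>0$ and $d\ge4$, Theorem 2 gives $|\Phi|^2=t^{1+o(1)}$ and $|\Psi|^2=t^{-1/(d-2)+o(1)}$. The ratio is then $t^{-(d-1)/(d-2)+o(1)}$, in agreement with part (c). The factor $t^{-1}$ comes from the diffusion of the last layer, and the factor $t^{-\alpha}$ from the shrinking of the features.

## 6 Conclusion

We showed that training the features of a Langevin autoencoder removes its randomness. With a linear final feature layer, the model approaches the deterministic autoencoder that it was designed to improve on, at a rate set by the width and the latent dimension alone.

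Our analysis has several limitations. Theorems 2 and 3 concern the diffusion (1). They do not describe the long-time behavior at a fixed step size or under adaptive optimizers, and they do not contradict the finite training runs reported by Taniguchi et al. (2022). For a final ReLU layer we prove only Proposition 1. When lower layers are trained, Theorem 2 is conditional on their staying in $\Omega$. We also have not excluded saddle points as limits in part (c).

## Appendix A. Proof of Theorem 2

We begin with two reductions and a series of lemmas.

Replacing $\Psi$ by $\Psi/\sqrt\gamma$ and $F(Y,\omega)$ by $F(\sqrt\gamma\,Y,\omega)$ changes only the constants in Condition 1. We may therefore assume that $\Psi$ is trained at rate $1$. We also freeze $\omega$ at its exit time from $\Omega$. This does not change the process on the event in the theorem, and it makes Condition 1 hold along every path. Adding a constant, we assume $F\ge0$.

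For an Itô process $X$, let $\mathcal DX$ denote its drift and $\mathcal QX$ the rate of its quadratic variation. Put

$$E=\nabla_YF,\qquad M=\Phi\Phi^\top,\qquad \mu=\lambda_{\min}(M),\qquad K=\Psi^\top\Psi .$$

The dynamics read

$$d\Phi=-E\Psi^\top dt+\sqrt2\,dB,\qquad d\Psi=-\Phi^\top E\,dt,\qquad dY=-(ME+EK)\,dt+\sqrt2\,dB\,\Psi. \tag{4}$$

In particular,

$$\frac d{dt}|\Psi|^2=-2\langle Y,E\rangle\le2b-2a|Y|^2,\qquad \mathcal D|\Phi|^2\le2dk+2b. \tag{5}$$

These bounds exclude explosion. Lemmas 6–9 use only (4), (5), Condition 2, and the fact that $F\ge0$ is not increased by the motion of $\omega$. The symbols $\kappa,\kappa_1,\dots$ denote positive constants.

The first lemma is a continuous-time form of the theorem of Robbins and Siegmund (1971).

**Lemma 4.** *Let $X\ge0$ be an Itô process with $\mathcal DX\le q$, where $q\ge0$ is adapted and locally integrable. Almost surely, $X$ converges to a finite limit if $\int_0^\infty q<\infty$. In all cases, $X_t=O\big((1+\int_0^tq)^{1+\varepsilon}\big)$ for every $\varepsilon>0$.*

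*Proof.* Stop $X-\int q$ when $\int q$ reaches an integer $j$. The result is a local supermartingale that is bounded below, so it converges. Letting $j\to\infty$ proves the first claim. For the second, apply the first claim to $X(1+\int q)^{-1-\varepsilon}$, whose drift is at most the integrable function $q(1+\int q)^{-1-\varepsilon}$. ∎

**Lemma 5.** *Let $y$ be a real Itô process, $I$ a compact interval of positive length, and $\varepsilon,\kappa>0$. Suppose that almost surely, for all large $t$ with $y_t\in I$,*
$$\mathcal Dy\le-t^\varepsilon\,\mathcal Qy\qquad\text{and}\qquad\mathcal Qy\le t^\kappa .$$
*Then almost surely $y$ crosses $I$ only finitely many times.*

*Proof.* Take a nonzero smooth $\varphi\ge0$ supported in $I$, and let $\chi(y)=\int_{-\infty}^y\varphi^p$ for an integer $p\ge2$. For large $t$, the drift of $\chi(y)$ vanishes outside $I$. Inside $I$ it satisfies

$$\mathcal D\chi(y)\le\mathcal Qy\;\varphi^{p-1}\left(-t^\varepsilon\varphi+\tfrac p2\|\varphi'\|_\infty\right).$$

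The right side is positive only when $\varphi=O(t^{-\varepsilon})$, and it is then $O(t^{\kappa-\varepsilon(p-1)})$. For large $p$ this is integrable, so $\chi(y_t)$ converges by Lemma 4. ∎

We next introduce

$$A=\Phi^\top\Phi,\qquad A'=\Psi\Psi^\top,\qquad C=A-A'.$$

The matrix $C$ has at most $k$ positive eigenvalues. By (4), the terms containing $E$ cancel in its differential:

$$dC=2kI\,dt+\sqrt2\left(dB^\top\Phi+\Phi^\top dB\right).$$

At a given time, choose an orthonormal eigenbasis of $C$, with eigenvalues $c_i$. In this fixed basis, $\mathcal QC_{ij}=2(A_{ii}+A_{jj})$ for $i\ne j$, and $\mathcal QC_{ii}=8A_{ii}$.

For a smooth function $f$, let $f_{ij}=(f'(c_i)-f'(c_j))/(c_i-c_j)$, with the value $f''(c_i)$ when $c_i=c_j$. By the Daleckii–Krein formula (Bhatia, 1997, Section V.3), the second derivative of $\operatorname{tr}f(C)$ in a symmetric direction $S$ is $\sum_{i,j}f_{ij}S_{ij}^2$. Itô's formula therefore gives

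$$\mathcal D\operatorname{tr}f(C)=2k\sum_jf'(c_j)+2\sum_iA_{ii}\Big(f_{ii}+\sum_jf_{ij}\Big). \tag{6}$$

**Lemma 6.** *Almost surely, $\int_0^t|Y|^2=O(t)$ and $|\Phi_t|^2\le t^{1+o(1)}$. Moreover, for every $\varepsilon>0$,*
$$|\Psi_t|^2=O\Big(\big(1+\textstyle\int_0^t|Y|\big)^{1/2+\varepsilon}\Big).$$
*In particular, $|\Psi_t|^2\le t^{1/2+o(1)}$.*

*Proof.* The first two claims follow from (5) and Lemma 4. For the third, put

$$\delta_i=A_{ii}-(c_i)_+=A'_{ii}-(c_i)_-=\min\{A_{ii},A'_{ii}\}\ge0 .$$

The Powers–Størmer inequality states that $|A^{1/2}-A'^{1/2}|^2$ is at most the trace norm of $A-A'$, for any positive semidefinite $A,A'$ (Powers and Størmer, 1970). Since $\operatorname{tr}(AA')=|Y|^2$, it gives

$$\sum_i\delta_i=\frac12\Big(\operatorname{tr}A+\operatorname{tr}A'-\sum_i|c_i|\Big)\le\operatorname{tr}\big(A^{1/2}A'^{1/2}\big)\le\sqrt d\,|Y|. \tag{7}$$

Choose a smooth $f$ that vanishes on $[0,\infty)$, with $0\le f''\le2$ everywhere and $f''=2$ on $(-\infty,-1]$. Then $f\ge0$, $f'\le0$ and $0\le f_{ij}\le2$. If $c_i>0$, then $f_{ii}=0$ and $c_if_{ij}\le-f'(c_j)$ for every $j$.

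Substitute $A_{ii}=(c_i)_++\delta_i$ in (6). At most $k$ of the $c_i$ are positive, so the terms containing $(c_i)_+$ add up to at most $-2k\sum_jf'(c_j)$. This cancels the first term of (6), and leaves

$$\mathcal D\operatorname{tr}f(C)\le4(d+1)\sum_i\delta_i\le4(d+1)\sqrt d\,|Y| .$$

Since $(c_i)_-\le1+\sqrt{f(c_i)}$, Lemma 4 gives the claimed bound for $\sum_i(c_i)_-$.

By (5), $|\Psi|^2$ can increase only when $|Y|^2\le b/a$. At such times, (7) gives $|\Psi|^2\le\sum_i(c_i)_-+\sqrt{db/a}$. Hence

$$|\Psi_t|^2\le\max\Big\{|\Psi_0|^2,\ \sup_{[0,t]}\sum_i(c_i)_-+\sqrt{db/a}\Big\},$$

which proves the lemma. ∎

**Lemma 7.** *Almost surely, every eigenvalue of $M_t$ is $t^{1+o(1)}$.*

*Proof.* The upper bound is in Lemma 6. For the lower bound, start at an integer time $j\ge11$ at which $|\Psi_j|^2\le j^{0.6}$, and stop when $|\Psi_t|^2$ first exceeds $t^{0.6}$. By Lemma 6, there is almost surely a $j$ for which we never stop. It thus suffices to argue before this stopping time.

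Put $\rho=t^{0.9}$, so that $|\Psi|^2\le\rho/2$, and define

$$\ell=\log\det(I+C/\rho),\quad R=(C+\rho I)^{-1},\quad R_0=(A+\rho I)^{-1},\quad\tau=\operatorname{tr}(M+\rho I)^{-1}.$$

The explicit time derivative of $\ell$ is $-(0.9/t)\sum_ic_i/(c_i+\rho)\ge-k/t$. By (6),

$$\mathcal D\ell\ge2\big(k-\operatorname{tr}(AR)\big)\operatorname{tr}R-2\operatorname{tr}(AR^2)-\frac kt,\qquad\mathcal Q\ell=8\operatorname{tr}(AR^2).$$

We have $R-R_0=R_0A'R$. In operator norm, $\|R\|,\|R_0\|\le2/\rho$ and $\|AR_0\|\le1$. Replacing $R$ by $R_0$ therefore changes both expressions by $O(|\Psi|^2/\rho^2)=O(t^{-1.2})$. Moreover,

$$k-\operatorname{tr}(AR_0)=\rho\tau,\qquad\operatorname{tr}R_0\ge\frac{d-k}\rho,\qquad\operatorname{tr}(AR_0^2)\le\tau .$$

Since $d-k-1\ge1$, we obtain $\mathcal D\ell\ge2\tau-\kappa_1/t$ and $\mathcal Q\ell\le8\tau+\kappa_1/t$. For $0<\beta<k/40$, the process $X=t^\beta e^{-\ell/4}$ then satisfies

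$$\mathcal DX\le X\left(-\frac\tau4+\frac{\kappa_2}t\right).$$

The right side is positive only if $\tau<4\kappa_2/t$. In that case all eigenvalues of $M+\rho I$ exceed $t/(4\kappa_2)$, and so

$$e^\ell\ge\det\left(\tfrac12I+A/\rho\right)\ge2^{-d}\det(I+M/\rho)\ge\kappa_3t^{k/10}.$$

Thus $\mathcal DX\le\kappa_4t^{\beta-k/40-1}$, which is integrable. By Lemma 4, $X$ is bounded. Letting $\beta\uparrow k/40$ and using $C\preceq A$, we find

$$\det(I+M/\rho)\ge e^\ell\ge t^{k/10-o(1)}.$$

Each of the $k$ eigenvalues of $I+M/\rho$ is at most $t^{1/10+o(1)}$. Each is therefore also at least $t^{1/10-o(1)}$, which gives $\mu\ge t^{1-o(1)}$. ∎

We now record two calculations, valid while $M$ is invertible. Let $P=I-\Phi^\top M^{-1}\Phi$ be the projection onto $\ker\Phi$, and put

$$w=\operatorname{tr}M^{-1},\qquad u=M^{-1}Y,\qquad r=P\Psi=\Psi-\Phi^\top u,\qquad s=|r|^2 .$$

Under a variation $\dot\Phi$ with $\Psi$ fixed, we have

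$$(M^{-1}\Phi)^{\cdot}=M^{-1}\dot\Phi P-M^{-1}\Phi\dot\Phi^\top M^{-1}\Phi,$$

$$\dot u=M^{-1}(\dot\Phi r-\Phi\dot\Phi^\top u),\qquad\dot r=-P\dot\Phi^\top u-\Phi^\top M^{-1}\dot\Phi r .$$

The gradients are $\nabla_\Phi\log\det M=2M^{-1}\Phi$ and $\nabla_\Phi s=-2ur^\top$. Taking divergences and using $\Phi r=0$ gives

$$\Delta_\Phi\log\det M=2(d-k-1)w,\qquad\Delta_\Phi s=-2ws+2(d-k)|u|^2 .$$

The motion of $\Psi$ does not affect $s$, because $P\Phi^\top=0$. Consequently,

$$\mathcal D\log\det M=2(d-k-1)w-2\langle u,E\rangle,\qquad\mathcal Q\log\det M=8w, \tag{8}$$

$$\mathcal Ds=-2ws+2(d-k)|u|^2+\xi,\qquad\mathcal Qs\le8|u|^2s, \tag{9}$$

where $\xi=2\operatorname{tr}(u^\top Er^\top r)$ satisfies $|\xi|\le2|u||E|s$.

**Lemma 8.** *Almost surely, $M_t$ is invertible for all $t$, and part (d) of Theorem 2 holds.*

*Proof.* We have $|\langle u,E\rangle|=|\langle M^{-1}\Phi,E\Psi^\top\rangle|\le\sqrt w\,|E\Psi^\top|$. By (8), the process $X=(\det M)^{-1/4}$ satisfies

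$$\mathcal DX\le X\left(-\tfrac14w+\tfrac12\sqrt w\,|E\Psi^\top|\right)\le\tfrac14X|E\Psi^\top|^2 .$$

Hence $X\exp(-\frac14\int|E\Psi^\top|^2)$ is a nonnegative local supermartingale up to the first zero of $\det M$. It cannot blow up, so there is no such zero.

For (d), let $\Xi=[\Phi^\top,\Psi]$ and $\Gamma=\det(\Xi^\top\Xi)$. The drift of $\Xi$ is

$$-\Xi\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}.$$

The block matrix has trace zero, so this drift does not change $\Gamma$. Also $\Gamma=\det K\cdot\det(\Phi P'\Phi^\top)$, where $P'$ projects onto the $(d-m)$-dimensional space $\ker\Psi^\top$. With $w'=\operatorname{tr}(\Phi P'\Phi^\top)^{-1}$, the calculation leading to (8) gives

$$\mathcal D\log\Gamma=2(d-m-k-1)w',\qquad\mathcal Q\log\Gamma=8w'.$$

For $d\ge m+k+2$, the process $\Gamma^{-1/4}$ is thus a nonnegative local supermartingale, and $\Gamma$ never vanishes. ∎

**Lemma 9.** *Let $L_t$ be the positive part of the largest eigenvalue of $\nabla^2_YF(Y_t,\omega_t)$. Part (a) of Theorem 2 holds almost surely on the event $L_t|\Psi_t|^2\le t^{1/2+o(1)}$. Part (b) holds almost surely on the event that $L_t$ is bounded.*

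*Proof.* By Itô's formula, $\mathcal DF\le-|\Phi^\top E|^2+\Delta_\Phi V\le-\mu|E|^2+kL_t|\Psi|^2$. Applying Lemma 4 to $F+\int\mu|E|^2$ gives

$$\int_0^t\mu|E|^2=O\Big(\big(1+\textstyle\int_0^tL_t|\Psi|^2\big)^{1+\varepsilon}\Big). \tag{10}$$

On the first event, (10) and Lemma 7 yield $\int_t^{2t}|E|^2\le t^{1/2+o(1)}$. Since $|u|\le|Y|/\mu$, Lemma 6 and the Cauchy–Schwarz inequality give $\int_t^{2t}|u||E|\le t^{-1/4+o(1)}$. Summing over dyadic intervals, we obtain

$$\int_0^\infty|u||E|<\infty. \tag{11}$$

*The exponent.* Let $\Lambda_t=\int_0^tw$ and $\alpha_0=k/(d-k-1)$. By (8) and (11),

$$\log\det M_t=2(d-k-1)\Lambda_t+\mathcal M_t+O(1),$$

where $\mathcal M$ is a continuous local martingale with quadratic variation $8\Lambda$. The left side is $(k+o(1))\log t$ by Lemma 7. This forces $\Lambda_t\to\infty$, and then $\mathcal M_t=o(\Lambda_t)$. Hence

$$2\Lambda_t=(\alpha_0+o(1))\log t .$$

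Put $J_t=2\Lambda_t-\int_0^t\xi/s$, with the convention $0/0=0$, and let $\tilde s=e^Js$. By (11), $e^{J_t}=t^{\alpha_0+o(1)}$. By (9),

$$\mathcal D\tilde s=2(d-k)e^J|u|^2,\qquad\mathcal Q\tilde s\le8e^J|u|^2\tilde s. \tag{12}$$

*Upper bound.* Lemmas 6 and 7 give $\int_t^{2t}e^J|u|^2\le t^{\alpha_0-1+o(1)}$. By Lemma 4, $\tilde s\le t^{(\alpha_0-1)_++o(1)}$, so $s\le t^{-\alpha+o(1)}$. We also have

$$|\Psi|^2=s+\operatorname{tr}(Y^\top M^{-1}Y). \tag{13}$$

Thus $|\Psi_t|^2\le t^{-\alpha+o(1)}$ along the times at which $|Y_t|^2\le2b/a$. At all other times, (5) shows that $|\Psi|^2$ decreases at rate at least $2b$. For large $t$ there is therefore a last time $t'\le t$ of the first kind, and $2b(t-t')\le|\Psi_{t'}|^2\le t^{1/2+o(1)}$. Hence $t'/t\to1$ and

$$|\Psi_t|^2\le|\Psi_{t'}|^2\le t^{-\alpha+o(1)}.$$

The value of $\int_0^\infty\Theta\,dt$ now follows from (2).

*Lower bound.* If $d\ge2k+2$, then $\alpha=\alpha_0$ and $d-k\ge3$. Condition 2 gives $s_0>0$, and (12) gives

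$$\mathcal D\tilde s^{-1/2}\le\big(3-(d-k)\big)e^J|u|^2\,\tilde s^{-3/2}\le0 .$$

So $\tilde s^{-1/2}$ is a nonnegative local supermartingale, and it is almost surely bounded. It follows that $|\Psi|^2\ge s\ge t^{-\alpha-o(1)}$. If instead $d\le2k+1$, then $\alpha=1$. When $\liminf|Y_t|>0$, the lower bound then follows from (13) and Lemma 7. This proves (a).

Finally, suppose that $L_t$ is bounded. Then the first event occurs by Lemma 6. Inserting (a) into (10) gives $\int_t^{2t}|E|^2\le t^{-\alpha+o(1)}$, and a dyadic sum proves (b). ∎

We can now complete the proof of Theorem 2. Since $L_t\le L$, parts (a), (b) and (d) follow from Lemmas 7–9. It remains to prove (c).

*Convergence and upper bound.* By Condition 1, $F$ has compact sublevel sets, and the set $\{|\nabla F|\le1\}$ is compact. The critical points are nondegenerate, so there are finitely many. Fix a critical value $F_*$. Nondegeneracy and compactness give

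$$|F-F_*|\le\kappa|\nabla F|^2\qquad\text{whenever }|F-F_*|\text{ is small enough}. \tag{14}$$

Fix $0<\beta<1+\alpha$ and $\varepsilon>0$. For $\iota\in\{0,1\}$, define

$$H^\iota=F-F_*+\iota\,t^{-\varepsilon}|\nabla F|^2,\qquad y^\iota_t=t^\beta H^\iota(t,Y_t).$$

Let $I$ be a compact interval not containing $0$, and consider large times at which $y^\iota_t\in I$. At these times $F(Y_t)\le F_*+1$, so $Y_t$ lies in a fixed compact set. It follows that $|F(Y_t)-F_*|$ is small. By (14), $|H^\iota|=O(|E|^2)$, and hence $|E|^2\ge\kappa_1t^{-\beta}$.

On this compact set, $\nabla_YH^\iota=E+O(t^{-\varepsilon}|E|)$ and $\nabla_Y^2H^\iota$ is bounded. By (a), we also have

$$\langle E,ME+EK\rangle\ge\mu|E|^2,\qquad|ME+EK|\le t^{o(1)}\mu|E|,\qquad|\Psi|^2=o(\mu t^{-\beta}).$$

The explicit time derivative of $y^\iota$ is $O(t^{\beta-1}|E|^2)$. Itô's formula and (4) therefore give

$$\mathcal Dy^\iota\le-\tfrac12t^\beta\mu|E|^2,\qquad\mathcal Qy^\iota\le\kappa_2t^{2\beta}|\Psi|^2|E|^2 .$$

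Since $\mu/(t^\beta|\Psi|^2)\ge t^{1+\alpha-\beta-o(1)}$, Lemma 5 shows that $y^\iota$ crosses $I$ finitely often. Almost surely this holds simultaneously for all critical values, both values of $\iota$, and all such $I$ with rational endpoints.

By (b), there are times $t_j\to\infty$ with $t_j^\beta|E_{t_j}|^2\to0$. Along a subsequence, $Y_{t_j}$ converges to a critical point. Take $F_*$ to be its value. Then (14) gives $y^\iota_{t_j}\to0$ for both values of $\iota$. Since no interval away from zero is crossed infinitely often, we conclude that $y^0_t\to0$ and $y^1_t\to0$. Subtracting gives $t^{\beta-\varepsilon}|E_t|^2\to0$. As $\beta$ and $\varepsilon$ were arbitrary,

$$|E_t|^2\le t^{-1-\alpha+o(1)}.$$

The path is continuous and the critical set is finite, so $Y_t$ converges to a single critical point $Y_*$. Nondegeneracy then gives $|Y_t-Y_*|^2\le t^{-1-\alpha+o(1)}$.

*Lower bound.* Let $D=|Y-Y_*|^2$. There are finitely many possible limits, so we may treat $Y_*$ as fixed and work on the event that $Y_t\to Y_*$. By (4) and (a),

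$$\mathcal DD\ge2k|\Psi|^2-t^{1+o(1)}D,\qquad\mathcal QD\le8|\Psi|^2D\le t^{-1-2\alpha+o(1)}.$$

Let $\mathcal M$ be the martingale part of $D$. The integral $\int t^{\alpha/2}d\mathcal M$ has finite quadratic variation, so it converges. Integration by parts gives $\mathcal M_{2t}-\mathcal M_t=O(t^{-\alpha/2})$. Integrating the drift inequality over $[t,2t]$, we obtain

$$t^{1+o(1)}\int_t^{2t}D\ \ge\ 2k\int_t^{2t}|\Psi|^2-O(t^{-\alpha/2}).$$

If $d\ge2k+2$ or $Y_*\ne0$, the right side is $t^{1-\alpha+o(1)}$ by (a). This gives the matching lower bound and completes the proof. ∎

## Appendix B. Proof of Theorem 3

Up to an additive constant, $U=\frac12|z|^2+\frac1{2\sigma^2}|x-Wz|^2\ge0$. For every $W$,

$$\langle Y,\nabla_YF\rangle=\frac nN\sum_i\left(|z_i|^2+\frac{\langle Wz_i,Wz_i-x_i\rangle}{\sigma^2}\right)\ge n\lambda_{\min}(\Sigma)|Y|^2-\frac{n\operatorname{tr}\Sigma}{4\sigma^2}.$$

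Thus, after the rescaling of Appendix A, (5) holds with no restriction on $\omega=W$. Together with (3), this excludes explosion. Lemmas 6–9 therefore apply without freezing $W$, and $L_t=O(1+|W_t|^2)$. In the original variables, (3) reads

$$|W_t|^2-|\Psi_t|^2=|W_0|^2-|\Psi_0|^2+2\gamma n\int_0^t\operatorname{tr}(Y\Sigma Y^\top). \tag{15}$$

Suppose first that the integral in (15) diverges. Then $|W_t|\to\infty$, and

$$\log p(x_i;W_t)\le-\tfrac12\log\det\big(2\pi(W_tW_t^\top+\sigma^2I)\big)\to-\infty .$$

Suppose next that it converges. Then $\int_0^\infty|Y|^2<\infty$, so $\int_0^t|Y|=O(\sqrt t)$. Lemma 6 gives $|\Psi_t|^2\le t^{1/4+o(1)}$, and (15) gives the same bound for $|W_t|^2$. Hence $L_t|\Psi_t|^2\le t^{1/2+o(1)}$, and Lemma 9 shows that $\Psi_t\to0$.

By (15), $|W_t|$ now converges to a finite limit. So $L_t$ is bounded, and Lemma 9 gives $\int_0^\infty|\nabla_YF|^2<\infty$. We have

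$$\nabla_YF=n\left[(I+\sigma^{-2}W^\top W)Y-\sigma^{-2}W^\top\right]\Sigma .$$

Both $Y$ and $\nabla_YF$ are square integrable in time, and $W$ is bounded. It follows that $\int_0^\infty|W|^2<\infty$, so the limit of $|W_t|$ is zero.

Finally, letting $t\to\infty$ in (15) shows that this second case requires $|W_0|\le|\Psi_0|$. ∎
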